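# Bath Compliance Limits the Work Saved in Rapidly Driven Classical Langevin Systems with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** With memoryless friction, delta-function kicks save work relative to a sudden quench in proportion to the protocol duration $\tau$. I extend this law to classical inertial systems in linear thermal baths with memory, optimizing over all feedback-free protocols between smooth confining potentials that satisfy mild growth and curvature conditions. The memory kernel defines a compliance $C(\tau)$. Whenever it is finite, the dissipated work is at least $k_{\rm B}T$ times the relative entropy between the endpoint equilibria, each blurred by a Gaussian of variance $k_{\rm B}TC$. For nonnegative, nonincreasing, convex kernels that are singular at the origin, the maximal saved work is asymptotic to $C/2$ times the mean squared change in force. It therefore scales as $\tau^\alpha$ for a kernel $t^{-\alpha}$ with $0<\alpha<1$. For bounded kernels of this class it stays positive as $\tau\to0$, and for finite sums of exponentials I obtain the limit exactly.

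---

Protocols that minimize work in finite time are typically singular. Overdamped systems call for jumps in the control parameters [1,2], and an underdamped particle in a harmonic trap also calls for delta-function kicks [3]. Blaber [4] recently carried the kicks over to general potentials. Expanding in the duration $\tau$ for protocols made of two kicks and two jumps ($\delta$-STEPs), he found the optimal saving over an instantaneous quench to be

$$
\langle W_{\rm saved}\rangle\approx\frac{\tau}{4\gamma}\langle|\Delta F|^2\rangle_0 . \tag{1}
$$

Here $\gamma$ is the friction coefficient, $\Delta F$ is the change in force, and the average is over the initial equilibrium. He argued that kicks are also needed when the friction has memory, but left the optimum in that case undetermined.

Without memory, optimal transport bounds the work for arbitrary potentials [5,6]. With memory, optimal protocols have been studied mainly for moving harmonic traps, where only the mean trajectory matters [7–10]. Markovian embeddings give entropy-production inequalities and trade-off relations for nonlinear systems, including an overdamped speed limit set by the memoryless part of the friction [11,12]. To my knowledge, the minimum work for anharmonic potentials with memory has not been determined, even at short times.

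In this letter, I show that part of a linear bath acts throughout the protocol as a spring attached to a fixed random point. This bounds the work at every duration (Theorem 1). For singular convex kernels, an explicit protocol attains the bound to leading order at short times (Theorem 2). This proves Eq. (1) against all protocols and gives its replacement with memory. For finite sums of exponentials the saving is nonperturbative, and I find its zero-duration limit (Theorem 3).

*Generalized Langevin dynamics*—Set $k_{\rm B}=1$ and $\beta=1/T$. The position $r\in\mathbb R^d$, with momentum $p=m\dot r$, obeys

$$
m\ddot r=F_t(r)-\Gamma*\dot r+\eta,\qquad (\Gamma*v)(t)\equiv\gamma v(t)+\int_0^tK(t-s)v(s)\,ds . \tag{2}
$$

The kernel $\Gamma(t)=2\gamma\delta(t)+K(|t|)$ has $\gamma\ge0$ and $K$ locally integrable. The form

$$
Q(v,v')=2\gamma\int_0^\tau vv'\,dt+\int_0^\tau\!\!\int_0^\tau K(|t-s|)\,v(t)v'(s)\,dt\,ds
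$$

is assumed positive semidefinite on $L^2(0,\tau)$, and we write $Q(v)=Q(v,v)$. The components of $\eta$ are independent centered Gaussian noises with covariance $T\Gamma$. The initial state is Boltzmann distributed in a potential $V_0$ and independent of $\eta$.

Throughout, the initial and final potentials $V_0$ and $V_{\rm f}$ are smooth, grow at least linearly at infinity, and have polynomially bounded Hessians. We also assume

$$
\nabla^2V_{\rm f}\ge kI,\qquad (1+|r|)\,|\nabla V_0|\le c\,(1+|V_0|),
$$

where $k$ may be negative and $c$ denotes a constant that can change from line to line. Harmonic traps and quartic double wells qualify. We write $\pi_0,\pi_{\rm f}$ for the equilibrium position densities and $\Delta\mathcal F$ for the free-energy difference. We set $U=V_{\rm f}-V_0$, $F_0=-\nabla V_0$ and $\Delta F=-\nabla U$.

A *protocol* is a prescribed force $F_t(r)$, $0<t<\tau$, together with finitely many kicks $p\to p+A_i(r)$. Forces and kicks are locally bounded and locally Lipschitz in $r$, uniformly in $t$, and trajectories must almost surely not explode. There is no other limit on their strength. The work is

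$$
W=V_{\rm f}(r_\tau)-V_0(r_0)+\int_0^\tau F_t\cdot\dot r\,dt+\sum_{\rm kicks}\Delta\frac{|p|^2}{2m}. \tag{3}
$$

For $F_t=-\nabla V_t$ this is the usual $\int\partial_tV_t\,dt$, with jumps and kicks included. The saved work is $\langle W_{\rm saved}\rangle=\langle U\rangle_0-\langle W\rangle$, and $W^*_{\rm saved}(\tau)$ is its supremum over protocols. The bounds below allow nonconservative forces, while the constructions use only conservative ones.

Define the *compliance* $C=C(\tau)$ of the bath by

$$
\frac1C=\inf\Big\{Q(v):\int_0^\tau v\,dt=1\Big\}. \tag{4}
$$

The same minimization governs optimal trading with transient price impact, where its solutions are known [13]. In particular (Supplemental Material II), with $\mathrm B$ the beta function:

| Kernel | Compliance |
|---|---|
| $\Gamma=2\gamma\delta(t)$ | $\tau/(2\gamma)$ |
| $K=K_\alpha t^{-\alpha}$, $0<\alpha<1$, $\gamma=0$ | $\dfrac{\cos(\pi\alpha/2)}{\pi K_\alpha}\,\mathrm B\big(\tfrac{1+\alpha}2,\tfrac{1+\alpha}2\big)\,\tau^\alpha$ |
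| $K=\kappa e^{-\nu t}$, $\gamma=0$ | $(1+\nu\tau/2)/\kappa$ |

*A bound at every duration*—Let $g$ be the centered Gaussian density with covariance $TC\,I$, and let $D$ denote relative entropy.

**Theorem 1.** *If $C(\tau)<\infty$, every protocol of duration $\tau$ satisfies*

$$
\langle W\rangle\ge\Delta\mathcal F+T\,D(\pi_0*g\,\|\,\pi_{\rm f}*g). \tag{5}
$$

*If in addition $1+kC>0$, then*

$$
W^*_{\rm saved}(\tau)\le\frac{C}{2(1+kC)}\langle|\Delta F|^2\rangle_0 . \tag{6}
$$

*For a translated harmonic trap of stiffness $k$, Eq. (6) is an equality at every such duration.*

*Proof.* By Eq. (4), the kernel $\Gamma'=\Gamma-1/C$ is still positive semidefinite on $[0,\tau]$. We may therefore realize the noise as $\eta=\zeta/C+\eta'$, where $\zeta$ has density $g$ and $\eta'$ is an independent noise with covariance $T\Gamma'$. With $Y=r_0+\zeta$, Eq. (2) becomes

$$
m\ddot r=F_t(r)-\frac{r-Y}{C}-\Gamma'*\dot r+\eta' .
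$$

Given $Y=y$, this is again a thermal generalized Langevin equation, now with a spring anchored at $y$. Put $V_i^y=V_i+|r-y|^2/(2C)$ for $i=0,{\rm f}$, with Boltzmann densities $\pi_i^y$. By Bayes' rule, the conditional density of $r_0$ is exactly $\pi_0^y$. Adding the static spring to the force and to both endpoint potentials leaves Eq. (3) unchanged.

The Jarzynski relation [14,15] therefore applies conditionally. We need it only as an inequality, which is proved in Supplemental Material I:

$$
\langle e^{-\beta W}\mid Y=y\rangle\le\frac{\int e^{-\beta V_{\rm f}^y}dr}{\int e^{-\beta V_0^y}dr}=e^{-\beta\Delta\mathcal F}\,\frac{(\pi_{\rm f}*g)(y)}{(\pi_0*g)(y)} .
$$

Since $Y$ has density $\pi_0*g$, Jensen's inequality gives Eq. (5).

The quench costs $\langle U\rangle_0=\Delta\mathcal F+TD(\pi_0\|\pi_{\rm f})$. By the chain rule for relative entropy, Eq. (5) thus reads

$$
\langle W_{\rm saved}\rangle\le T\big\langle D(\pi_0^Y\|\pi_{\rm f}^Y)\big\rangle .
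$$

The Bakry–Émery inequality [16] states that $D(\mu\|\pi)\le(2b)^{-1}\int|\nabla\ln(\mu/\pi)|^2\mu$ whenever $-\nabla^2\ln\pi\ge bI$ with $b>0$. Here $b=\beta(k+1/C)$ and $\nabla\ln(\pi_0^y/\pi_{\rm f}^y)=-\beta\Delta F$. Averaging over $Y$ gives Eq. (6).

For the translated trap, $\Delta F$ is constant. Take $a(0)=0$ and $\dot a\in C_c^\infty(0,\tau)$, and move the trap so that the force is $F_0+(m\ddot a+\Gamma*\dot a+ka)\Delta F$. The mean displacement is then $a(t)\Delta F$. The work is affine in the trajectory, so

$$
\langle W_{\rm saved}\rangle=\big[a(\tau)-\tfrac12ka(\tau)^2-\tfrac12Q(\dot a)\big]|\Delta F|^2 .
$$

The supremum over $a$ is the right side of Eq. (6). ∎

Relative-entropy bounds on dissipation usually involve the driven process itself [17]. Equation (5) needs only the two equilibria and one number characterizing the bath. A frozen spring appears in Ref. [10] as a short-time approximation for the mean motion with an exponential kernel. The decomposition above is exact.

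*Universal short-time savings*—Call a nonzero kernel *relaxing* if $K$ is nonnegative, nonincreasing and convex on $(0,\infty)$. This includes memoryless friction, the power laws above, and positive mixtures of decaying exponentials.

**Theorem 2.** *Let the kernel be relaxing, and let $\tau\to0$.*

*(a) If $\gamma>0$ or $K(0^+)=\infty$, then $C\to0$ and*

$$
W^*_{\rm saved}(\tau)=\frac{C(\tau)}2\langle|\Delta F|^2\rangle_0+o(C). \tag{7}
$$

*The error is $O(C^2)$ if $\Delta F$ has bounded first and second derivatives.*

*(b) If $\gamma=0$ and $K(0^+)<\infty$, then $C\to1/K(0^+)$, and $\liminf W^*_{\rm saved}(\tau)>0$ unless $\Delta F\equiv0$.*

The upper bound in Eq. (7) is Theorem 1. The protocol that matches it is a fast-forward potential [18] with an added term that offsets the friction. Choose a gradient field $u$ and a nondecreasing schedule $a(t)$ with $a(0)=0$. Let $q_t(r)$ solve $q+a(t)u(q)=r$, and apply

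$$
F_t(r)=F_0(r)+\big[m\ddot a+\Gamma*\dot a\big](t)\;u(q_t(r)). \tag{8}
$$

We set $\dot a=0$ outside $[0,\tau]$, so that $\ddot a$ contains the kicks at the two ends. Supplemental Material III shows that Eq. (7) is reached when $u$ approaches $\Delta F$ and $\dot a/C$ approaches the infimum in Eq. (4).

Without memory, $C=\tau/(2\gamma)$ and Eq. (7) becomes Eq. (1). If $\gamma=0$, however, then $C/\tau\to\infty$. Among relaxing kernels, the optimal saving is therefore linear in $\tau$ only when the friction has a strictly instantaneous part.

*Finite savings in vanishing time*—In case (b) there is no small parameter. Put $\kappa=K(0^+)$ and define the tethered Hamiltonians

$$
H_i^y(r,p)=\frac{|p|^2}{2m}+V_i(r)+\frac\kappa2|r-y|^2,\qquad i=0,{\rm f}.
$$

Let $E_i^y(\Omega)$ be the energy $E$ at which $\{H_i^y\le E\}$ has phase-space volume $\Omega$.

**Theorem 3.** *Let $\gamma=0$ and let $K(t)=\sum_j\kappa_je^{-\nu_jt}$ be a finite sum with $\kappa_j,\nu_j>0$. Then*

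$$
\lim_{\tau\to0}\ \inf_{\rm protocols}\langle W\rangle=W_{\rm ad}\equiv\frac1Z\int dy\int_0^\infty d\Omega\,\big[E_{\rm f}^y(\Omega)-E_0^y(\Omega)\big]e^{-\beta E_0^y(\Omega)}, \tag{9}
$$

*where $Z=\int dy\int_0^\infty d\Omega\,e^{-\beta E_0^y(\Omega)}$.*

In the limit, each initial energy shell is sent to the final shell that encloses the same volume. This is the minimum-energy rearrangement known for isolated systems [19], carried out separately for each position of the hidden anchor. The protocol has no feedback and so cannot depend on that position. The proof (Supplemental Material IV) gets around this with an echo sequence, which writes the anchor position onto the particle's momentum and later erases it.

As an example, changing the stiffness of a one-dimensional harmonic trap from $k_0$ to $k_{\rm f}$ costs

$$
W_{\rm ad}=\frac T2\left[\frac{k_{\rm f}(k_0+\kappa)}{k_0(k_{\rm f}+\kappa)}-1\right]+T\left[\sqrt{\frac{k_{\rm f}+\kappa}{k_0+\kappa}}-1\right].
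$$

This interpolates between the adiabatic work of the isolated oscillator ($\kappa\to0$) and the quench work ($\kappa\to\infty$).

*Driven barrier crossing*—Consider the example of Ref. [4],

$$
V=\frac{k_{\rm t}}2(x-\lambda)^2+V_{\rm B}\big[(x/x_{\rm m})^2-1\big]^2,
$$

with the trap center moved from $\lambda_0$ by $\Delta\lambda$. Here $\Delta F=k_{\rm t}\Delta\lambda$ is uniform, so Eq. (8) requires control of the trap center only:

$$
\lambda(t)=\lambda_0+\Delta\lambda\,[m\ddot a+\Gamma*\dot a](t).
$$

For the kernels of Theorem 2(a), this saves $\tfrac12Ck_{\rm t}^2\Delta\lambda^2+O(C^2)$. Reshaping the whole potential can improve only the $O(C^2)$ term. Without memory, $\dot a=1/(2\gamma)$ reproduces the $\delta$-STEP of Ref. [4], including its jump to the midpoint.

For the parameters simulated there, $k_{\rm t}x_{\rm m}^2=8V_{\rm B}$, the curvature is at least $k_{\rm t}/2$. Equation (6) then gives $W^*_{\rm saved}\le Ck_{\rm t}^2\Delta\lambda^2/(2+Ck_{\rm t})$ whenever $C$ is finite, with no short-time approximation.

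*Discussion*—The factor $\tau/(4\gamma)$ in Eq. (1) is half the compliance of a memoryless bath. Written in terms of $C$, the law holds against all protocols for every singular relaxing kernel. It shows that the short-time exponent is set by the high-frequency response of the bath.

The results concern classical thermal baths, and do not cover the active or quantum dynamics also discussed in Ref. [4]. For bounded relaxing kernels other than finite sums of exponentials, I have proved only bounds on the zero-duration limit for general potentials. Equation (8) can be realized with a quadratic trap when $\Delta F$ is affine, but in general it requires shaping the potential. The protocols behind Theorem 3 use arbitrarily strong and finely structured forces. How closely bounded forces can approach Eq. (9) is a natural next question.

---

# Supplemental Material

## I. Exponential work inequality

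**Lemma 1.** *For any positive semidefinite kernel on $[0,\tau]$ and any protocol, $\langle e^{-\beta W}\rangle\le\int e^{-\beta V_{\rm f}}\big/\int e^{-\beta V_0}$.*

*Proof.* We approximate the bath by finitely many variables, in the spirit of Ref. [20], and use the Liouville argument of Ref. [14]. Put $B_t=\int_0^t\eta$ and $G(t)=\gamma+\int_0^tK$. The process $B$ is Gaussian with $\langle|B_t-B_s|^2\rangle\le c|t-s|$, so it has continuous paths. Equation (2) means

$$
p_t=p_0+\int_0^tF_s(r_s)\,ds+\sum_{t_i\le t}A_i(r_{t_i})-\int_0^tG(t-s)\,\dot r_s\,ds+B_t . \tag{S1}
$$

Divide $[0,\tau]$ into $n$ intervals $I_i$ of length $h$, and set $\Gamma_n(t,s)=h^{-2}Q(1_{I_i},1_{I_l})$ on $I_i\times I_l$. This matrix is positive semidefinite, so $\Gamma_n(t,s)=\sum_jb_j(t)b_j(s)$ for step functions $b_j$. Consider

$$
m\ddot r=F_t(r)+\sum_jb_j(t)\xi_j,\qquad\dot\xi_j=-b_j(t)\dot r,
$$

with the same kicks and with independent centered Gaussian $\xi_j(0)$ of covariance $TI$. On the set where it does not explode, this flow is injective and preserves volume. Its work is $W_n=\mathcal H_{\rm f}(\text{final})-\mathcal H_0(\text{initial})$, where $\mathcal H_i=|p|^2/2m+V_i+\frac12\sum_j|\xi_j|^2$. A change of variables proves the claimed inequality for $W_n$, with $W_n=+\infty$ upon explosion.

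Eliminating the $\xi_j$ gives Eq. (S1) with two changes. The noise has the law of the piecewise linear interpolation $B^n$ of $B$, and we identify the two. The function $G(t-s)$ is replaced by $G_n(t,s)=\int_s^t\Gamma_n(t',s)\,dt'$, which is bounded by $2\gamma+2\int_0^\tau|K|$.

For each $t$, $G_n(t,\cdot)$ converges weakly to $G(t-\cdot)$. Indeed, the cell averages of $K(|t'-s|)$ converge in $L^1([0,\tau]^2)$, and the $\delta$ part contributes a sawtooth of period $h$ and mean $\gamma$.

Fix a nonexploding solution $r$ of Eq. (S1). As long as the approximate solution satisfies $|r^n-r|\le1$,

$$
|p^n_t-p_t|\le e_n(t)+c\int_0^t|p_s^n-p_s|\,ds,\qquad e_n(t)=|B^n_t-B_t|+\Big|\int_0^t[G_n(t,s)-G(t-s)]\,\dot r_s\,ds\Big| .
$$

The $e_n$ are uniformly bounded and tend to zero pointwise. By Gronwall's inequality, the approximate solution exists on $[0,\tau]$ for large $n$, with $r^n\to r$ uniformly and $p^n\to p$ pointwise and boundedly. Hence $W_n\to W$ almost surely, and Fatou's lemma completes the proof. ∎

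## II. Compliance of relaxing kernels

Relaxing kernels are positive semidefinite, because $K(|t|)$ is a positive mixture of a constant and triangle functions. The next lemma is a version of the monotonicity result of Ref. [13], proved here to include $\gamma>0$.

**Lemma 2.** *For a relaxing kernel, the infimum in Eq. (4) may be restricted to smooth $v\ge0$.*

*Proof.* First let $\gamma>0$. Then $Q$ is coercive on $L^2$ and has a minimizer $v$ among nonnegative functions of unit integral. Put $\mu=Q(v)$ and $\Psi(t)=\int_0^\tau K(|t-s|)v(s)\,ds\ge0$. The optimality condition is $2\gamma v=(\mu-\Psi)_+$. Thus $v$ is bounded and $\Psi$ is continuous.

Suppose $\{\Psi>\mu\}$ is nonempty, and take one of its component intervals. There $v=0$, so the interval is not all of $[0,\tau]$. If $\Psi=\mu$ at both of its ends, convexity of $K$ makes $\Psi$ convex on it, and so $\Psi\le\mu$. Otherwise the interval contains $0$ or $\tau$. All the mass of $v$ then lies on one side, and monotonicity of $K$ again gives $\Psi\le\mu$. Both cases are contradictions.

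Therefore $2\gamma v+\Psi=\mu$ throughout, which means $Q(v,v')=\mu\int v'$ for every $v'$. By Cauchy–Schwarz, $v$ is also the unconstrained minimizer. For $\gamma=0$, add $2\gamma'\int v^2$ to $Q$ and let $\gamma'\to0$. Smoothness follows by approximation in $L^2$. ∎

Lemma 2 and the trial function $v=1/\tau$ give

$$
K(\tau)+\frac{2\gamma}\tau\le\frac1C\le\frac{2G(\tau)}\tau . \tag{S2}
$$

When $\gamma=0$, the same trial function also gives $1/C\le K(0^+)$. These bounds prove the limits of $C$ in Theorem 2, and that $C/\tau\to\infty$ when $\gamma=0$.

For the table, suppose a measure $\mu$ on $[0,\tau]$ satisfies $\int\Gamma(t-s)\mu(ds)=1$ there. Cauchy–Schwarz then gives $C=\mu([0,\tau])$. The three measures are [13]

$$
\frac{ds}{2\gamma},\qquad\frac{\cos(\pi\alpha/2)}{\pi K_\alpha}[s(\tau-s)]^{(\alpha-1)/2}ds,\qquad\frac{\delta_0+\delta_\tau+\nu\,ds}{2\kappa}.
$$

The first two have $L^2$ densities. The third can be approximated by $L^2$ densities because its kernel is continuous.

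## III. Short-time expansion of the saved work

**Lemma 3.** *Let the kernel be relaxing, with $G(\tau)\le\bar G$. Let $u=\nabla\phi$ have bounded first and second derivatives. Let $\dot a\in C^1[0,\tau]$ be nonnegative, with $\epsilon=a(\tau)$ and $Q(\dot a)\le2\epsilon$. For small $\rho=\epsilon+\tau$, Eq. (8) is a conservative protocol and*

$$
\langle W_{\rm saved}\rangle=\epsilon\langle u\cdot\Delta F\rangle_0-\tfrac12Q(\dot a)\langle|u|^2\rangle_0+O(\rho^2). \tag{S3}
$$

*The constants depend only on $V_0,V_{\rm f},u,m,T$ and $\bar G$, and not on the shape of $a$.*

*Proof.* For $\epsilon\|\nabla u\|_\infty\le1/2$, the map $q\mapsto q+au(q)$ is a diffeomorphism. The field $u(q_t(r))$ is the $r$-gradient of $\phi(q_t)+\frac a2|u(q_t)|^2$, so the force is conservative.

Along a trajectory write $q=q_t(r_t)$, and evaluate $u$ and $\nabla u$ at $q$. Define

$$
w=\dot r-\dot a\,u=(I+a\nabla u)\dot q,\qquad\chi=\Gamma*\dot a\ge0 .
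$$

The kicks leave $w$ continuous, and $w_0=p_0/m$. Also $\int\chi\,dt\le\bar G\epsilon$ and $\int\chi\dot a\,dt=Q(\dot a)/2\le\epsilon$. Equation (2) becomes

$$
m\dot w=F_0(r)-m\dot a\,(\nabla u)\dot q-\Gamma*w+R+\eta, \tag{S4}
$$

where $R_t=\int_0^tK(t-s)\dot a(s)[u(q(t))-u(q(s))]\,ds$. A star will denote the running supremum of the modulus. Then $|\dot q|\le2|w|$, $|\Gamma*w|\le\bar Gw^*$ and $|R|\le c\tau\chi w^*$.

*Moment bounds.* Shift both potentials so that $V_0\ge1$. Put $\tilde w=w-B/m$ and $\mathcal E=\frac m2|\tilde w|^2+V_0(r)$, and let $b=B^*_\tau$. Using $|u|\le c(1+|r|)$ and the growth condition on $\nabla V_0$,

$$
\dot{\mathcal E}=\tilde w\cdot\big[R-\Gamma*w-m\dot a(\nabla u)\dot q\big]-F_0\cdot(B/m+\dot au)\le c\,(1+\dot a+\chi+b)(\mathcal E^*+b^2).
$$

Gronwall's inequality gives $\mathcal E^*\le(\mathcal E_0+b^2)e^{c(1+b)}$, so there is no explosion. Since $\langle|B_t-B_s|^2\rangle\le2dT\bar G|t-s|$, the Sudakov–Fernique and Borell inequalities give uniform Gaussian tails for $b/\sqrt\tau$. Thus $r^*$, $q^*$ and $w^*$ have uniformly bounded moments of every order.

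From here on, $O(\cdot)$ for a random variable is meant in every $L^n$ norm, uniformly in $t$. The process $w^0_t=(p_0+B_t)/m$ is centered, independent of $r_0$, and has covariance $[T/m+O(\tau)]I$. Integrating Eq. (S4) shows that $w$ and $\dot q$ both equal $w^0+O(\rho)$. Hence $q$ and $r$ both equal $r_0+O(\rho)$, and

$$
r_\tau=r_0+\epsilon u(r_0)+\int_0^\tau w^0\,dt+O(\rho^2).
$$

*Exact work.* Let $\Theta=\frac m2(|\dot r|^2-|w|^2)=m\dot a\,u\cdot w+\frac m2\dot a^2|u|^2$. The two kicks do work $\Theta(0^+)-\Theta(\tau^-)=-\int\dot\Theta\,dt$. By Eq. (S4),

$$
\dot\Theta=m\ddot a\,u\cdot\dot r+\dot a\big[m\,w\cdot(\nabla u)\dot q+u\cdot(F_0-\Gamma*w+R+\eta)\big].
$$

Here $\eta\,dt=dB$ is integrated pathwise against a $C^1$ function. Substituting in Eq. (3) eliminates $\ddot a$:

$$
W=U(r_\tau)+\int_0^\tau\chi\,u\cdot(\dot au+w)\,dt-\int_0^\tau\dot a\big[m\,w\cdot(\nabla u)\dot q+u\cdot(F_0-\Gamma*w+R+\eta)\big]dt .
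$$

*Averages.* We take the terms in turn.

1. Taylor's theorem gives $\langle U(r_\tau)\rangle=\langle U\rangle_0-\epsilon\langle u\cdot\Delta F\rangle_0+O(\rho^2)$.
2. The mean of $\int\chi\dot a|u|^2dt$ is $\frac12Q(\dot a)\langle|u|^2\rangle_0+O(\epsilon\rho)$.
3. The terms $\int\chi\,u\cdot w\,dt$ and $\int\dot a\,u\cdot(\Gamma*w)\,dt$ have means $O(\epsilon\rho)$, because $\langle u(r_0)\cdot w^0_s\rangle=0$.
4. The term $\int\dot a\,u\cdot R\,dt$ is $O(\tau\int\dot a\chi\,dt)=O(\tau\epsilon)$.
5. We have $\langle m\,w\cdot(\nabla u)\dot q+u\cdot F_0\rangle=\langle T\nabla\cdot u+u\cdot F_0\rangle_0+O(\rho)$. The equilibrium average vanishes by integration by parts, so these terms contribute $O(\epsilon\rho)$.
6. Put $N_s=\int_s^\tau\dot a\,dB$. The noise term equals $u(r_0)\cdot N_0+\int_0^\tau(\nabla u)\dot q\cdot N_s\,ds$. Since $K$ and $\dot a$ are nonnegative, $\langle|N_s|^2\rangle\le dTQ(\dot a)=O(\epsilon)$. Moreover $(\nabla u)\dot q=\nabla u(r_0)\,p_0/m+O(\sqrt\rho)$, and $N$ is centered and independent of $(r_0,p_0)$. The mean is therefore $O(\tau\sqrt{\rho\epsilon})=O(\rho^2)$.

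Adding these gives Eq. (S3). ∎

*Proof of Theorem 2.* Let $\tau\le1$ and $\bar G=G(1)$. Take $\dot a=\epsilon v$ with $\epsilon\le C$, where $v\ge0$ approaches the infimum as in Lemma 2. Lemma 3 gives

$$
W^*_{\rm saved}\ge\epsilon\langle u\cdot\Delta F\rangle_0-\frac{\epsilon^2}{2C}\langle|u|^2\rangle_0-c_u(\epsilon+\tau)^2 .
$$

If $\Delta F$ has bounded first and second derivatives, take $u=\Delta F$. In general, take $\phi=-U$ multiplied by a smooth cutoff at a large radius. Then $u\to\Delta F$ in $L^2(\pi_0)$ as the radius grows.

In case (a), set $\epsilon=C$. Equation (S2) gives $\tau\le2\bar GC$, so the error is $O(C^2)$ for fixed $u$. Letting $\tau\to0$ and then removing any cutoff gives the lower bound in Eq. (7). Equation (6) gives the upper bound. In case (b), fix $u$ with $\langle u\cdot\Delta F\rangle_0>0$, fix a small $\epsilon$, and let $\tau\to0$. ∎

## IV. Zero-duration limit for exponential kernels

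We use the standard Markovian embedding

$$
dy_j=\nu_j(r-y_j)\,dt+\sqrt{2T\nu_j/\kappa_j}\;db_j,\qquad m\ddot r=F_t+\kappa(Y-r),\qquad Y=\frac1\kappa\sum_j\kappa_jy_j,
$$

with independent Brownian motions $b_j$. Write $z=(r,p)$ and $\mathbf y=(y_j)$, and define

$$
\mathcal H_i=\frac{|p|^2}{2m}+V_i+\sum_j\frac{\kappa_j}2|y_j-r|^2=H_i^Y(z)+\sum_j\frac{\kappa_j}2|y_j-Y|^2 .
$$

The initial density is $\Pi_0\propto e^{-\beta\mathcal H_0}$. We shift both potentials so that they are nonnegative. With $\bar\nu=d\cdot\sum_j\nu_j$, Itô's formula gives

$$
W=\mathcal H_{\rm f}(\tau)-\mathcal H_0(0)+\Sigma-M-\bar\nu T\tau,\qquad\Sigma=\int_0^\tau\sum_j\nu_j\kappa_j|y_j-r|^2dt . \tag{S5}
$$

Here $M$ is the final value of a continuous local martingale with quadratic variation $2T\Sigma$.

### A. Lower bound on the work

The exponential supermartingale inequality gives $\langle e^{(M-\Sigma/2)/2T}\rangle\le1$, so $\langle M-\Sigma/2\rangle\le0$. Hence

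$$
\langle W\rangle\ge\langle\mathcal H_{\rm f}(\tau)\rangle-\langle\mathcal H_0(0)\rangle+\tfrac12\langle\Sigma\rangle-\bar\nu T\tau .
$$

Take any sequence of protocols with $\tau\to0$ and mean work bounded above. Then $\langle\Sigma\rangle$ and $\langle\mathcal H_{\rm f}(\tau)\rangle$ are bounded. The first bound implies $\langle|\mathbf y_\tau-\mathbf y_0|^2\rangle=O(\tau)$, and the second implies tightness. Along a subsequence, $(z_0,\mathbf y_0,z_\tau,\mathbf y_\tau)$ therefore converges in law to some $(z,\mathbf y,z',\mathbf y)$.

For fixed noise the flow is injective, with Jacobian $e^{-\bar\nu\tau}$. For continuous, compactly supported $\varphi\ge0$ it follows that $\langle\varphi(z_\tau,\mathbf y_\tau)/\Pi_0(z_0,\mathbf y_0)\rangle\le e^{\bar\nu\tau}\int\varphi$. Lower semicontinuity gives $\langle\varphi(z',\mathbf y)/\Pi_0(z,\mathbf y)\rangle\le\int\varphi$.

For each $s>0$, the measure

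$$
\mu_s(\,\cdot\,)=\Big\langle\frac{1\{\Pi_0(z,\mathbf y)>s\}\,1\{(z',\mathbf y)\in\cdot\,\}}{\Pi_0(z,\mathbf y)}\Big\rangle
$$

thus has density at most one. Its $\mathbf y$-marginal has density $\Omega_s(\mathbf y)=\mathrm{vol}\{z:\Pi_0(z,\mathbf y)>s\}$. Among such measures, filling the lowest energies is optimal:

$$
\int H_{\rm f}^Y\,d\mu_s\ge\int d\mathbf y\int_0^{\Omega_s(\mathbf y)}E_{\rm f}^Y(\Omega)\,d\Omega .
$$

Now $\int_0^\infty\mu_s\,ds$ is the law of $(z',\mathbf y)$. Integrating over $s$, and then over the differences $y_j-Y$, gives

$$
\langle H_{\rm f}^Y(z')\rangle\ge\frac1Z\int dy\int_0^\infty d\Omega\;E_{\rm f}^y(\Omega)\,e^{-\beta E_0^y(\Omega)} . \tag{S6}
$$

The remaining part of $\mathcal H_i$ depends only on $\mathbf y$, which is unchanged. Lower semicontinuity of $\langle\mathcal H_{\rm f}\rangle$ now yields $\liminf\langle W\rangle\ge W_{\rm ad}$.

### B. Attaining the bound

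A *state* is a random $(z,\mathbf y)$ that has a density and finite moments of all orders, and is independent of the future noise. Consider a volume-preserving map $(z,\mathbf y)\mapsto(\Phi_Y(z),\mathbf y)$ of at most linear growth. Call it *reachable* if, from every state, there is a sequence of conservative, globally Lipschitz protocols such that

- the duration and $\langle\Sigma\rangle$ tend to zero, and
- the final state converges to $(\Phi_Y(z),\mathbf y)$ in every $L^n$.

We use two closure properties. First, a fixed Lipschitz protocol takes states to states, and its final state and $\langle\Sigma\rangle$ depend continuously on the initial state in $L^n$, $n\ge2$. Any finite string of reachable maps and such protocols can therefore be approximated by protocols: approximate the last factor first, and work backward with increasing accuracy. The reachable maps add arbitrarily little to the duration and to $\langle\Sigma\rangle$.

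Second, suppose reachable maps with a common linear growth bound converge almost everywhere to a volume-preserving map. Then the limit is reachable, by dominated convergence.

Steps 1 and 2, and the use of cube permutations in Step 4, follow ideas developed for isolated systems [21,22]. We give the arguments because the bath and the final energy must also be controlled.

*Step 1: linear symplectic maps.* Lipschitz gradient kicks are reachable. Given $\ell>0$, kick by $m(\ell-1)r/t$, apply no force for a time $t$, and kick by $-m(\ell-1)r/(\ell t)$. The position and the bath force stay bounded in every $L^n$ as $t\to0$. Before the second kick,

$$
r_t=\ell r+tp/m+O(t^2),\qquad p_t=p+m(\ell-1)r/t+O(t).
$$

After it, the momentum is $p/\ell+O(t)$. The dilation $(r,p)\mapsto(\ell r,p/\ell)$ is thus reachable.

Next dilate by $\ell$, apply no force for a time $m\ell^2$, and dilate by $1/\ell$. As $\ell\to0$ this gives the drift $(r,p)\mapsto(r+p,p)$ with error $O(\ell^3)$, again with bounded positions. A drift, a kick by $-r$, and another drift give $(r,p)\mapsto(p,-r)$. This map and the linear gradient kicks generate the linear symplectic group.

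*Step 2: compactly supported Hamiltonian flows.* The linear symplectic group is transitive on nonzero vectors. Conjugating a sinusoidal kick therefore gives the flow of any Hamiltonian $c\cos(\xi\cdot z+\vartheta)$. The Lie–Trotter formula gives the flows of finite sums of these, with a common bound on the displacement.

Any $h\in C_c^\infty(\mathbb R^{2d})$ is a local $C^2$ limit of such sums with uniformly bounded gradients: periodize $h$ with a large period and truncate the Fourier series. Its flow is therefore reachable.

*Step 3: kicks that depend on the anchor.* Let $\psi$ be a step function of period $\Lambda$ with values in $b\mathbb Z$, where $b>0$. We show that $p_i\mapsto p_i+\psi(Y_i)$ is reachable for each coordinate $i$.

Let $s(\theta)\in[0,\Lambda)$ be $\theta$ modulo $\Lambda$. Fix $\sigma>0$, and let $\varepsilon=b/(\Lambda n)$ with integer $n\to\infty$. The shears

$$
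S:\ r_i\mapsto r_i-\sigma s(p_i/\varepsilon),\qquad X:\ p_i\mapsto p_i+\psi(r_i/\sigma)
$$

are reachable, as limits of smooth shears with bounded displacement.

Let $P_+$ apply the force $\kappa r$ for a time $\varepsilon/\kappa$. The total force is then $\kappa Y$. So $P_+$ changes $p$ by $\varepsilon[Y+o(1)]$, and changes $r$ and $\mathbf y$ by $o(1)$, where $o(1)$ is meant in probability. Let $P_-$ be $P_+$ conjugated by $z\mapsto-z$, which reverses the sign of the momentum change. Apply, from left to right,

$$
S,\quad P_+,\quad S^{-1},\quad X,\quad S,\quad P_-,\quad S^{-1}.
$$

Let $\theta$ be the initial value of the phase $p_i/\varepsilon$. The string acts as follows.

1. The first three operations move the phase to $\theta_1=\theta+Y_i+o(1)$. They change $r_i/\sigma$ by $s(\theta_1)-s(\theta)+o(1)$, which is $Y_i+o(1)$ modulo $\Lambda$.
2. Therefore $X$ adds $\psi(Y_i+r_i/\sigma+o(1))$ to $p_i$, with $r_i$ the initial position. This shifts the phase by a multiple of $\Lambda$, so the next $S$ exactly cancels the displacement made by the preceding $S^{-1}$.
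3. Then $P_-$ returns the phase to $\theta+o(1)$ modulo $\Lambda$. The last $S^{-1}$ cancels the first $S$ up to $o(1)$, unless $\theta$ is close to $\Lambda\mathbb Z$.

Because the state has a density, $\theta$ modulo $\Lambda$ becomes uniformly distributed as $\varepsilon\to0$. For the same reason, $Y_i+r_i/\sigma$ is almost surely a continuity point of $\psi$. The string therefore converges in probability to $p_i\mapsto p_i+\psi(Y_i+r_i/\sigma)$.

The displacements of $S$ and $X$ are bounded independently of $\varepsilon$. All intermediate states thus have bounded moments, the convergence holds in every $L^n$, and $\langle\Sigma\rangle=O(\varepsilon)$. Letting $\sigma\to\infty$ proves the claim.

*Step 4: sorting.* Divide the phase-space box $\mathcal B=[-R,R]^{2d}$ and the anchor box $[-R,R]^d$ into cubes of side $R/n$.

Two cubes of $\mathcal B$ that share a face can be exchanged up to an arbitrarily small volume. To do so, take the linear Hamiltonian that translates the first onto the second, and cut it off in a thin layer inside the boundary of their union. Its flow sends most of the first cube into the second. Since it preserves the union and its volume, it sends most of the second into the first. Composing exchanges realizes any permutation of the cubes, up to small volume, by a reachable map equal to the identity outside $\mathcal B$.

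Label the anchor cubes by $\mathbf j\in\{1,\dots,2n\}^d$, and extend the label $\mathbf j(Y)$ periodically. For each $\mathbf j$, choose the permutation that matches the cubes of $\mathcal B$ in increasing order of $H_0^Y$ with the cubes in increasing order of $H_{\rm f}^Y$, using values at cube centers. Now apply three maps:

1. Shift $p$ by $3R\,\mathbf j(Y)$, using Step 3.
2. On each of the disjoint boxes $\mathcal B+(0,3R\,\mathbf j)$, perform the permutation chosen for $\mathbf j$.
3. Shift $p$ by $-3R\,\mathbf j(Y)$.

The resulting map $\Phi_Y$ is reachable and moves no point by more than $\operatorname{diam}\mathcal B$. For $(z,Y)\notin[-R,R]^{3d}$ this distance is at most $c(|z|+|Y|)$, with $c$ independent of $R$ and $n$. The contribution of that region to $\langle H_{\rm f}^Y(\Phi_Y(z))\rangle$ therefore vanishes as $R\to\infty$.

For the interior, first let the exceptional volumes vanish and then let $n\to\infty$. The Hamiltonians are uniformly continuous on the box, and monotone rearrangement is continuous in the supremum norm. The interior contribution therefore tends to

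$$
\frac1Z\int_{[-R,R]^d}dy\int_0^{\mathrm{vol}\,\mathcal B}d\Omega\;E^y_{{\rm f},R}(\Omega)\,e^{-\beta E^y_{0,R}(\Omega)}, \tag{S7}
$$

where $E^y_{i,R}$ is defined like $E_i^y$ with volumes measured inside $\mathcal B$.

For fixed $y$ and $\Omega$, we have $E^y_{i,R}=E^y_i$ once $R$ is large. Comparison with the centered cube of volume $\Omega$ bounds $E^y_{{\rm f},R}$ by a polynomial in $|y|$ and $\Omega$, independently of $R$. Linear growth of $V_0$ gives $E^y_{0,R}\ge E_0^y\ge c^{-1}(|y|+\Omega^{1/(2d)})-c$. By dominated convergence, Eq. (S7) tends to the right side of Eq. (S6).

For the approximating protocols $\langle\Sigma\rangle$ is finite, so $\langle M\rangle=0$. Equation (S5) then gives protocols of arbitrarily short duration with mean work arbitrarily close to $W_{\rm ad}$. Holding $V_{\rm f}$ for any remaining time costs no work. Thus $\inf\langle W\rangle\le W_{\rm ad}$ for every $\tau>0$, which with part A proves Theorem 3. ∎
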